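\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.1in]{geometry}

\newcommand{\tn}[2]{|\!|\!|#1|\!|\!|_{#2}}
\newcommand{\ip}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\pp}{\mathbf p}
\newcommand{\qq}{\mathbf q}
\newcommand{\rr}{\mathbf r}
\newcommand{\ff}{\mathbf f}
\newcommand{\VV}{\mathbf V}
\newcommand{\HD}{\mathbf H^1_D(\Omega)}
\newcommand{\HG}{H^1_G(\Omega)}
\newcommand{\Lr}{\mathbf L^2_\rho(\Omega)}
\newcommand{\Z}{\mathcal Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\Zad}{\mathcal Z_{\mathrm{ad}}}
\newcommand{\eps}{\boldsymbol\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
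\numberwithin{equation}{section}

\title{A short error analysis for the control of elastic waves
in a piezoelectric solid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the optimal control of a linear piezoelectric solid by the electric
flux through its boundary, with pointwise bounds on the control and an $H^1$
penalty in time. Antil, Brown and Sayas estimated the error in the optimal
control caused by a conforming Galerkin discretization in space with piecewise
constant controls. They deduced convergence when the discrete spaces are
asymptotically dense. We give a short, self-contained proof of both results. One
eigenfunction expansion solves the state and adjoint equations and their
semidiscretizations. One energy identity gives stability and Galerkin
convergence. The error estimate then comes from adding two variational
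inequalities. No semigroup theory, elliptic projection or smoothing of the data
is needed. Our estimate is slightly sharper than the original one, and the
discrete displacements need not contain the rigid motions.

\medskip\noindent
\emph{Keywords:} piezoelectricity, hyperbolic-elliptic system, control
constraints, Galerkin semidiscretization, energy identity, error estimates.
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main result of Antil, Brown and Sayas
\cite{ABS} on the boundary control of waves in a piezoelectric material. Their
model couples linear elastodynamics for a displacement $\uu$ with electrostatics
for a potential $\psi$, and it is driven by the electric flux $z$ on the
boundary. We prove everything that their result depends on: well-posedness,
stability, the duality between the state and adjoint equations, and convergence
of the Galerkin method. No statement of \cite{ABS} is used.

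The solid occupies a bounded Lipschitz domain with boundary $\Gamma$. Given a
target $\uu_d$ and a weight $\alpha>0$, one minimizes
\[
\frac12\int_0^T\|\uu(t)-\uu_d(t)\|_\rho^2\dd t
+\frac\alpha2\int_0^T\|\dot z(t)\|_\Gamma^2\dd t
\]
over fluxes that have zero mean, vanish initially and obey pointwise bounds. Let
$S$ and $R$ be the state and adjoint solution operators, $S_h$ and $R_h$ their
conforming Galerkin approximations in space, and $\Pi_h$ the projection onto
piecewise constants on $\Gamma$. Theorem~4.5 of \cite{ABS} states that the exact
and semidiscrete optimal controls satisfy
\begin{equation}\label{eq:ABS}
\begin{aligned}
\tn{z-z_h}{\Z}\le C_\alpha\Big(&\tn{z-\Pi_hz}{\Z}+\tn{(S-S_h)z}{\U}\\
&+\tn{(R-R_h)(Sz-\uu_d)}{\X}+\tn{\beta-\Pi_h\beta}{\X}\Big),
\end{aligned}
\end{equation}
where $\beta=R(Sz-\uu_d)$, and $C_\alpha$ is independent of $h$ and is
$O(1/\alpha)$ as $\alpha\to0$. The norms are defined in
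Section~\ref{sec:problem}. Corollary~4.6 of \cite{ABS} deduces convergence of
controls and states for asymptotically dense discrete spaces. We recover these
results in Theorem~\ref{thm:main} and Corollary~\ref{cor:conv}.

The only earlier proof that we know is the one in \cite{ABS}. We shorten each of
its three stages.
\begin{enumerate}
\item In \cite{ABS} the equations are recast as a first order system in three
fields and solved by semigroup theory, with the hypotheses on the generator and
the semidiscrete case referred to \cite{BSS}. We reduce them to uncoupled scalar
oscillators, by one argument that covers all four state and adjoint problems.
\item Galerkin convergence is obtained in \cite{ABS} from an elliptic projection
adapted to rigid motions, an error bound for smooth solutions, and two density
arguments. We observe instead that the squared energy norm of a discrete
solution is a fixed \emph{linear} functional of that solution. Weak convergence
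is therefore strong.
\item The proof of \eqref{eq:ABS} in \cite{ABS} splits the discrete derivative
into six terms and the adjoint error into three more. We use the orthogonality
of $\Pi_h$ for the penalty from the outset and keep the state error on the
left-hand side. Three terms remain, and the discrete optimal adjoint state never
appears.
\end{enumerate}

The individual tools are known. The piezoelectric equations are analyzed in
\cite{AN,IJ,BSS,JSL}, among other places. The potential is eliminated by an
elliptic solve in \cite{BSS,ABS}, and the computation behind our energy identity
appears, for a damped model, in \cite{JSL}. Eigenfunction expansions are
classical, as is the use of an energy identity to pass from weak to strong
convergence; see \cite[Chapter XVIII]{DL} for the variational theory. Testing
the optimality conditions with a projected control goes back to Falk
\cite{Falk}. Our arrangement of the resulting inequality follows the analysis of
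Hinze's variational discretization \cite{Hinze}, \cite[Chapter 3]{HPUU}. For
discretized controls in elliptic problems, the closest estimate that we know is
\cite[Theorem 3.2]{AMPR}; see also \cite[Section 4]{GKVW}. Our contribution is
to combine these tools into a short and complete proof for the piezoelectric
problem.

Section~\ref{sec:problem} formulates the continuous and semidiscrete problems.
Section~\ref{sec:solv} states the well-posedness theorem, whose proof is in
Appendix~\ref{app}, and derives the optimality conditions.
Section~\ref{sec:conv} proves the error estimate and convergence.

\section{The control problem and its semidiscretization}\label{sec:problem}

We work in the setting of \cite{ABS}. Let $\Omega\subset\mathbb R^d$ be a
bounded Lipschitz domain whose boundary $\Gamma$ is split into relatively open
parts $\Gamma_D$ and $\Gamma_N$, either of which may be empty. Fix $T>0$. The
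material coefficients belong to $L^\infty(\Omega)$. The elasticity tensor
$\mathcal C$ is a symmetric, uniformly positive definite map on symmetric
matrices. The piezoelectric tensor $\mathcal E$ maps vectors to symmetric
matrices. The permittivity $\boldsymbol\kappa$ is a symmetric, uniformly
positive definite matrix. The density $\rho$ is strictly positive, meaning
bounded away from zero.

We write $\gamma$ for the trace, $\langle\cdot,\cdot\rangle_\Gamma$ for the
inner product of $L^2(\Gamma)$, and $\Lr$ for $L^2(\Omega)^d$ with the inner
product $(\uu,\ww)_\rho:=(\rho\uu,\ww)_\Omega$. Given a bounded linear
functional $G$ on $H^1(\Omega)$ with $G1\ne0$, let
\[
\HD:=\{\ww\in H^1(\Omega)^d:\gamma\ww=\mathbf 0\text{ on }\Gamma_D\},\qquad
\HG:=\ker G.
\]
With $\eps(\ww):=\frac12(\nabla\ww+\nabla\ww^\top)$, define
\begin{gather*}
c(\uu,\ww):=(\mathcal C\eps(\uu),\eps(\ww))_\Omega,\qquad
k(\psi,\varphi):=(\boldsymbol\kappa\nabla\psi,\nabla\varphi)_\Omega,\\
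m(\ww,\varphi):=(\eps(\ww),\mathcal E\nabla\varphi)_\Omega,\\
a((\uu,\psi),(\ww,\varphi)):=c(\uu,\ww)+m(\ww,\psi)-m(\uu,\varphi)
+k(\psi,\varphi).
\end{gather*}
Constants denoted by $C$ or hidden in $\lesssim$ depend only on $\Omega$,
$\Gamma_D$, $T$, $G$ and the coefficients. In particular, they depend neither on
$h$ nor on $\alpha$. Korn's second inequality \cite[Chapter 10]{McLean} and
Poincar\'e's inequality give
\begin{equation}\label{eq:korn}
\|\ww\|_{1,\Omega}^2\lesssim c(\ww,\ww)+\|\ww\|_\rho^2,\qquad
\|\varphi\|_{1,\Omega}^2\lesssim k(\varphi,\varphi)
\end{equation}
for $\ww\in\HD$ and $\varphi\in\HG$.

Double brackets and triple bars denote inner products and norms in space and
time. We use
\begin{align*}
\X&:=L^2(0,T;L^2(\Gamma)),&
\ip{y,z}{\X}&:=\textstyle\int_0^T\langle y,z\rangle_\Gamma\dd t,\\
\Z&:=\{z\in H^1(0,T;L^2_0(\Gamma)):z(0)=0\},&
\ip{y,z}{\Z}&:=\ip{\dot y,\dot z}{\X},\\
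\U&:=C^0([0,T];\HD),&
\tn{\uu}{\U}^2&:=\textstyle\int_0^T\|\uu\|_{1,\Omega}^2\dd t,
\end{align*}
where $L^2_0(\Gamma)$ consists of the functions with zero mean. We also set
$\ip{\uu,\ww}{\rho}:=\int_0^T(\uu,\ww)_\rho\dd t$. Note that
\begin{equation}\label{eq:weaker}
\tn{y}{\X}\le T\tn{y}{\Z},\qquad \tn{\uu}{\rho}\lesssim\tn{\uu}{\U}.
\end{equation}

\subsection{The state equation}

A single problem will cover all our needs. Let $\VV\times W$ be either
$\HD\times\HG$ or a product of finite-dimensional subspaces of these two spaces.
Let $\langle\cdot,\cdot\rangle_\rho$ be the $\VV^*\times\VV$ pairing that
extends $(\cdot,\cdot)_\rho$. Given $\ff\in C^0([0,T];\Lr)$ and $z\in\Z$, we
seek
\begin{subequations}\label{eq:P}
\begin{gather}
\uu\in C^0([0,T];\VV)\cap C^1([0,T];\Lr)\cap C^2([0,T];\VV^*),\\
\psi\in C^0([0,T];W),\qquad \uu(0)=\dot\uu(0)=\mathbf 0,
\end{gather}
such that, for all $t\in[0,T]$ and $(\ww,\varphi)\in\VV\times W$,
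\begin{equation}\label{eq:Pc}
\langle\ddot\uu,\ww\rangle_\rho+a((\uu,\psi),(\ww,\varphi))
=(\ff,\ww)_\rho-\langle z,\gamma\varphi\rangle_\Gamma.
\end{equation}
\end{subequations}
The state equation is the case $\VV\times W=\HD\times\HG$ with $\ff=\mathbf 0$,
and we then write $Sz:=\uu$.

\subsection{The control problem}

Fix $\uu_d\in\U$, $\alpha>0$ and constants $z_a\le0\le z_b$. The admissible set
is $\Zad:=\{y\in\Z:z_a\le y(t)\le z_b\text{ a.e.\ on }\Gamma,\ \forall t\}$, and
the problem is to minimize
\begin{equation}\label{eq:j}
j(y):=\tfrac12\tn{Sy-\uu_d}{\rho}^2+\tfrac\alpha2\tn{y}{\Z}^2
\qquad\text{over } y\in\Zad.
\end{equation}

\subsection{Discretization in space}

Let $\VV_h\subset\HD$ and $W_h^G\subset\HG$ be arbitrary finite-dimensional
subspaces. We write $S_hz$ for the displacement in \eqref{eq:P} when
$\VV\times W=\VV_h\times W_h^G$ and $\ff=\mathbf 0$. In this case the regularity
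required of $\uu$ amounts to $\uu\in C^2([0,T];\VV_h)$.

Let $\Gamma_h$ be a finite partition of $\Gamma$ into cells of positive measure.
Let $\Pi_h$ be the $L^2(\Gamma)$-orthogonal projection onto the functions that
are constant on each cell, and put $\Zad^h:=\{y\in\Zad:\Pi_hy=y\}$. The
semidiscrete problem is to minimize
\begin{equation}\label{eq:jh}
j_h(y):=\tfrac12\tn{S_hy-\uu_d}{\rho}^2+\tfrac\alpha2\tn{y}{\Z}^2
\qquad\text{over } y\in\Zad^h.
\end{equation}
Averaging over cells preserves the bounds and the mean, and it commutes with
time differentiation. Hence $\Pi_h$ maps $\Zad$ into $\Zad^h$, and it is an
orthogonal projection in both $\X$ and $\Z$.

\section{Well-posedness and optimality conditions}\label{sec:solv}

The energy of a pair $(\uu,\psi)$ is
\[
E(t):=\|\dot\uu(t)\|_\rho^2+c(\uu(t),\uu(t))+k(\psi(t),\psi(t)).
\]
Let $\Y$ be the space of pairs $(\uu,\psi)\in L^2(0,T;\HD\times\HG)$ with
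$\dot\uu\in L^2(0,T;\Lr)$ and $\uu(0)=\mathbf 0$, and set
$\tn{(\uu,\psi)}{\Y}^2:=\int_0^TE\dd t$. From \eqref{eq:korn} and
$\tn{\uu}{\rho}\le T\tn{\dot\uu}{\rho}$ we see that this is a Hilbert norm,
equivalent to
$\big(\int_0^T\|\dot\uu\|_\rho^2+\|\uu\|_{1,\Omega}^2
+\|\psi\|_{1,\Omega}^2\dd t\big)^{1/2}$.
Every solution of \eqref{eq:P} lies in $\Y$. Integration by parts in time shows
that it satisfies
\begin{equation}\label{eq:weak}
\int_0^T\Big(a((\uu,\psi),(\ww,\varphi))\,\theta
-(\dot\uu,\ww)_\rho\,\dot\theta\Big)\dd t
=\int_0^T\Big((\ff,\ww)_\rho-\langle z,\gamma\varphi\rangle_\Gamma\Big)
\theta\dd t
\end{equation}
for all $(\ww,\varphi)\in\VV\times W$ and all $\theta\in C^1([0,T])$ with
$\theta(T)=0$.

\begin{theorem}\label{thm:wp}
Let $\ff\in C^0([0,T];\Lr)$ and $z\in\Z$.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:P} has a solution, and this is the only element of
$\Y$ with values in $\VV\times W$ that satisfies \eqref{eq:weak}.
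\item[(b)] For every $t\in[0,T]$,
\begin{gather}
E(t)=2\int_0^t\big((\ff,\dot\uu)_\rho
-\langle\dot z,\gamma\psi\rangle_\Gamma\big)\dd\tau,\label{eq:energy}\\
\|\uu(t)\|_{1,\Omega}+\|\psi(t)\|_{1,\Omega}
\lesssim\int_0^t\big(\|\ff\|_\rho+\|\dot z\|_\Gamma\big)\dd\tau.\label{eq:stab}
\end{gather}
\item[(c)] If $z=0$ and $\ff\in\U$, then $(\uu,\psi)\in C^1([0,T];\VV\times W)$
and $\uu\in C^2([0,T];\Lr)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. By \eqref{eq:stab}, the operators
$S,S_h:\Z\to\U$ are bounded uniformly in $h$.

\subsection{The adjoint problem}

For $\ff\in\U$, solve \eqref{eq:P} with the load $\ff(T-\cdot)$ and $z=0$, and
reverse time. The resulting pair $(\pp,\xi)$ has the regularity in
Theorem~\ref{thm:wp}(c) and is the unique solution of
\begin{equation}\label{eq:adj}
\begin{gathered}
(\ddot\pp,\ww)_\rho+a((\pp,\xi),(\ww,\varphi))=(\ff,\ww)_\rho
\qquad\forall(\ww,\varphi)\in\VV\times W,\\
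\pp(T)=\dot\pp(T)=\mathbf 0.
\end{gathered}
\end{equation}
We denote $\gamma\xi$ by $R\ff$ in the continuous case and by $R_h\ff$ in the
semidiscrete case. These are the operators of \cite{ABS}. The continuous adjoint
problem is written there in strong form, which at this regularity is equivalent
to \eqref{eq:adj} by the Green formulas that define the normal traces.

\begin{proposition}\label{prop:dual}
For all $\ff\in\U$ and $y\in\Z$,
\begin{equation}\label{eq:dual}
\ip{\ff,Sy}{\rho}=\ip{R\ff,y}{\X},\qquad
\ip{\ff,S_hy}{\rho}=\ip{R_h\ff,y}{\X},
\end{equation}
and $\tn{S_hy}{\rho}\lesssim\tn{y}{\X}$.
\end{proposition}

\begin{proof}
In either case, let $(\uu,\psi)$ solve \eqref{eq:P} with zero load and flux $y$.
Test \eqref{eq:Pc} with $(\pp,-\xi)$ and \eqref{eq:adj} with $(\uu,-\psi)$. Both
$a$-terms equal $c(\uu,\pp)+m(\pp,\psi)+m(\uu,\xi)-k(\psi,\xi)$, so
\[
(\ff,\uu)_\rho-\langle y,\gamma\xi\rangle_\Gamma
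=(\ddot\pp,\uu)_\rho-\langle\ddot\uu,\pp\rangle_\rho
=\frac{\mathrm d}{\mathrm dt}
\big((\dot\pp,\uu)_\rho-(\dot\uu,\pp)_\rho\big).
\]
The differentiation is justified by Theorem~\ref{thm:wp}(c). The last expression
in parentheses vanishes at $0$ and at $T$, which proves \eqref{eq:dual}. Next,
\eqref{eq:stab} and the trace theorem give
$\tn{R_h\ff}{\X}\lesssim\tn{\ff}{\rho}$. Taking $\ff=S_hy$ in \eqref{eq:dual}
yields $\tn{S_hy}{\rho}^2\lesssim\tn{S_hy}{\rho}\tn{y}{\X}$.
\end{proof}

\subsection{The optimal controls}

The functionals $j$ and $j_h$ are continuous, quadratic and strongly convex on
the Hilbert space $\Z$. The sets $\Zad$ and $\Zad^h$ are closed, convex and
contain $0$. By the projection theorem, \eqref{eq:j} and \eqref{eq:jh} have
unique solutions $z$ and $z_h$, and these satisfy
\begin{align}
\ip{Sz-\uu_d,S(y-z)}{\rho}+\alpha\ip{z,y-z}{\Z}&\ge0
&&\forall y\in\Zad,\label{eq:vi}\\
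\ip{S_hz_h-\uu_d,S_h(y-z_h)}{\rho}+\alpha\ip{z_h,y-z_h}{\Z}&\ge0
&&\forall y\in\Zad^h.\label{eq:vih}
\end{align}

\section{Error analysis and convergence}\label{sec:conv}

\subsection{Convergence of the Galerkin solutions}

For the statements about convergence, and only for those, we assume that
\begin{equation}\label{eq:approx}
\begin{gathered}
\text{every }(\ww,\varphi)\in\HD\times\HG
\text{ is the $H^1$ limit, as $h\to0$,}\\
\text{of pairs }(\ww_h,\varphi_h)\in\VV_h\times W_h^G.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:gal}
If \eqref{eq:approx} holds, then $S_hy\to Sy$ in $\U$ for every $y\in\Z$, and
$R_h\ff\to R\ff$ in $\X$ for every $\ff\in\U$.
\end{theorem}

\begin{proof}
Let $Y$ and $Y_h$ be the continuous and semidiscrete solutions of \eqref{eq:P}
for a fixed load $\ff$ and flux $y$. It suffices to show that $Y_h\to Y$ in
$\Y$. Integrating \eqref{eq:energy} over $(0,T)$ gives
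\[
\tn{Y_h}{\Y}^2=\ell(Y_h),\qquad \tn{Y}{\Y}^2=\ell(Y),
\]
where
\[
\ell(\uu,\psi):=2\int_0^T(T-t)\big((\ff,\dot\uu)_\rho
-\langle\dot y,\gamma\psi\rangle_\Gamma\big)\dd t
\]
is a bounded linear functional on $\Y$ that does not depend on $h$. In
particular, $Y_h$ is bounded in $\Y$. Write \eqref{eq:weak} for $Y_h$ with the
test pairs from \eqref{eq:approx}. Since these converge strongly, every weak
limit point of $Y_h$ as $h\to0$ satisfies \eqref{eq:weak} on $\HD\times\HG$, and
so equals $Y$ by Theorem~\ref{thm:wp}(a). Thus $Y_h\rightharpoonup Y$, and
\[
\tn{Y_h}{\Y}^2=\ell(Y_h)\longrightarrow\ell(Y)=\tn{Y}{\Y}^2.
\]
In a Hilbert space, weak convergence and convergence of the norms imply strong
convergence.
\end{proof}

\subsection{The error in the optimal control}

\begin{theorem}\label{thm:main}
Let $z$ and $z_h$ solve \eqref{eq:j} and \eqref{eq:jh}, and let
$\beta:=R(Sz-\uu_d)$. For every $\alpha>0$ and every choice of $\VV_h$, $W_h^G$
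and $\Gamma_h$,
\begin{equation}\label{eq:main}
\begin{aligned}
\tn{z-z_h}{\Z}\le{}&\frac{C}{\sqrt\alpha}\Big(\tn{z-\Pi_hz}{\X}
+\tn{(S-S_h)z}{\rho}+\tn{\beta-\Pi_h\beta}{\X}\Big)\\
&+\frac T\alpha\,\tn{(R-R_h)(Sz-\uu_d)}{\X}.
\end{aligned}
\end{equation}
In particular, \eqref{eq:ABS} holds with
$C_\alpha\lesssim\max\{\alpha^{-1/2},\alpha^{-1}\}$.
\end{theorem}

\begin{proof}
Set
\[
e:=z_h-z,\qquad \rr:=Sz-\uu_d,\qquad
\vv:=S_hz_h-Sz,\qquad \qq:=S_h\Pi_hz-Sz.
\]
Then $\Pi_he=z_h-\Pi_hz$, $S_h\Pi_he=\vv-\qq$ and $S_hz_h-\uu_d=\rr+\vv$. Take
$y=z_h$ in \eqref{eq:vi} and $y=\Pi_hz$ in \eqref{eq:vih}. Using
\eqref{eq:dual} and $\ip{z_h,\Pi_he}{\Z}=\ip{z_h,e}{\Z}$, we get
\begin{align*}
\ip{\beta,e}{\X}+\alpha\ip{z,e}{\Z}&\ge0,\\
-\ip{R_h\rr,\Pi_he}{\X}-\ip{\vv,\vv-\qq}{\rho}-\alpha\ip{z_h,e}{\Z}&\ge0.
\end{align*}
Add these inequalities. Since $e-\Pi_he=\Pi_hz-z$ is orthogonal to $\Pi_h\beta$
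in $\X$, the sum reads
\[
\alpha\tn{e}{\Z}^2+\tn{\vv}{\rho}^2
\le\ip{\beta-\Pi_h\beta,\Pi_hz-z}{\X}
+\ip{(R-R_h)\rr,\Pi_he}{\X}+\ip{\vv,\qq}{\rho}.
\]
Now $\tn{\Pi_he}{\X}\le T\tn{e}{\Z}$, so the inequalities of Cauchy--Schwarz and
Young give
\[
\alpha\tn{e}{\Z}^2+\tn{\vv}{\rho}^2
\le2\,\tn{\beta-\Pi_h\beta}{\X}\tn{z-\Pi_hz}{\X}
+\frac{T^2}{\alpha}\tn{(R-R_h)\rr}{\X}^2+\tn{\qq}{\rho}^2.
\]
By Proposition~\ref{prop:dual},
$\tn{\qq}{\rho}\le\tn{(S-S_h)z}{\rho}+C\tn{z-\Pi_hz}{\X}$. Taking square roots
proves \eqref{eq:main}, and \eqref{eq:ABS} follows by \eqref{eq:weaker}.
\end{proof}

\begin{corollary}\label{cor:conv}
Fix $\alpha>0$. Assume \eqref{eq:approx}, and that $\Pi_h\eta\to\eta$ in
$L^2(\Gamma)$ for every $\eta\in L^2(\Gamma)$. Then $z_h\to z$ in $\Z$, and both
$Sz_h$ and $S_hz_h$ converge to $Sz$ in $\U$.
\end{corollary}

\begin{proof}
By dominated convergence, $\Pi_hy\to y$ in $\X$ for every $y\in\X$. Together
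with Theorem~\ref{thm:gal}, this shows that the right-hand side of
\eqref{eq:main} tends to zero. The states converge because $S$ and $S_h$ are
uniformly bounded and $S_hz_h-Sz=S_h(z_h-z)+(S_h-S)z$.
\end{proof}

\section{Conclusion}

The error estimate and the convergence result of \cite{ABS} follow from one
modal expansion, one energy identity and one sum of variational inequalities.
The proof shows that the first two terms of \eqref{eq:ABS} can be measured in
weaker norms, and that $\alpha^{-1/2}$ suffices for three of the four terms. It
does not use the assumption of \cite[Section 4.1]{ABS} that $\VV_h$ contains the
rigid motions when $\Gamma_D$ is empty. Theorem~\ref{thm:gal} gives no rate. For
smooth solutions, rates come from the separate Galerkin estimate
\cite[Proposition 4.2]{ABS}, which is not needed above and which we have not
reproved.

\appendix

\section{Proof of Theorem \ref{thm:wp}}\label{app}

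\subsection{Reduction to oscillators, and uniqueness}

By \eqref{eq:korn} and the Riesz representation theorem, there are bounded
operators $L:\VV\to W$ and $N:L^2(\Gamma)\to W$ with
\[
k(L\ww,\varphi)=m(\ww,\varphi),\qquad
k(N\eta,\varphi)=\langle\eta,\gamma\varphi\rangle_\Gamma
\qquad\forall\varphi\in W.
\]
For $\ww=\mathbf 0$, equation \eqref{eq:Pc} says that $\psi=L\uu-Nz$. In that
case $m(\ww,\psi)=k(L\uu,L\ww)-\langle z,\gamma L\ww\rangle_\Gamma$. Hence, with
$b(\uu,\ww):=c(\uu,\ww)+k(L\uu,L\ww)$, equation \eqref{eq:Pc} is equivalent to
\begin{equation}\label{eq:red}
\psi=L\uu-Nz,\qquad
\langle\ddot\uu,\ww\rangle_\rho+b(\uu,\ww)
=(\ff,\ww)_\rho+\langle z,\gamma L\ww\rangle_\Gamma\quad\forall\ww\in\VV.
\end{equation}

The form $b$ is symmetric and nonnegative. Equip $\VV$ with the inner product
$b+(\cdot,\cdot)_\rho$, whose norm is equivalent to that of $H^1$ by
\eqref{eq:korn}. The embedding $\VV\subset\Lr$ is compact. The spectral theorem
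for compact self-adjoint operators therefore provides $\Lr$-orthonormal
functions $\ww_n\in\VV$ and numbers $\omega_n\ge0$ such that
\[
b(\ww_n,\ww)=\omega_n^2(\ww_n,\ww)_\rho\qquad\forall\ww\in\VV,
\]
and such that the functions $(1+\omega_n^2)^{-1/2}\ww_n$ form an orthonormal
basis of $\VV$. If $\VV$ is infinite-dimensional, then $\omega_n\to\infty$. Put
$f_n:=(\ff,\ww_n)_\rho$ and $g_n:=\langle z,\gamma L\ww_n\rangle_\Gamma$.

Let $(\uu,\psi)\in\Y$ have values in $\VV\times W$ and satisfy \eqref{eq:weak}.
The choice $\ww=\mathbf 0$ gives $\psi=L\uu-Nz$ for almost every $t$. The choice
$(\ww,\varphi)=(\ww_n,0)$ then shows that $u_n:=(\uu,\ww_n)_\rho$ satisfies
$\int_0^T(\omega_n^2u_n\theta-\dot u_n\dot\theta)\dd t
=\int_0^T(f_n+g_n)\theta\dd t$. As $\theta(0)$ is arbitrary, we conclude that
$u_n\in C^2([0,T])$ and
\begin{equation}\label{eq:ode}
\ddot u_n+\omega_n^2u_n=f_n+g_n,\qquad u_n(0)=\dot u_n(0)=0.
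\end{equation}
This determines every $u_n$, and so proves the uniqueness in (a).

\subsection{Existence and regularity}

Define $u_n$ by \eqref{eq:ode} and set $\uu:=\sum_nu_n\ww_n$ and
$\psi:=L\uu-Nz$. If $\VV$ is finite-dimensional, this pair solves \eqref{eq:red}
and satisfies (c).

Otherwise we must sum the series, and we may ignore the finitely many terms with
$\omega_n<1$. The amplitude $\zeta_n:=\dot u_n+i\omega_nu_n$ satisfies
$\dot\zeta_n=i\omega_n\zeta_n+f_n+g_n$ and $\zeta_n(0)=0$. Since $g_n(0)=0$, one
integration by parts gives
\[
\zeta_n(t)=\int_0^t\Big(e^{i\omega_n(t-\tau)}f_n(\tau)
+\frac{e^{i\omega_n(t-\tau)}-1}{i\omega_n}\,\dot g_n(\tau)\Big)\dd\tau,
\]
and hence
\begin{equation}\label{eq:Mn}
\dot u_n(t)^2+(1+\omega_n^2)\,u_n(t)^2\le2|\zeta_n(t)|^2\lesssim
M_n:=\int_0^T\Big(f_n^2+\frac{\dot g_n^2}{1+\omega_n^2}\Big)\dd\tau.
\end{equation}
Apply Bessel's inequality to $\ff(\tau)$ in $\Lr$, and to the bounded functional
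$\ww\mapsto\langle\dot z(\tau),\gamma L\ww\rangle_\Gamma$ on $\VV$. It gives
$\sum_nM_n<\infty$. By orthogonality, $\sum_nu_n\ww_n$ converges in $\VV$ and
$\sum_n\dot u_n\ww_n$ converges in $\Lr$, both uniformly in $t$. The identity
\[
(\dot\uu(t),\ww)_\rho=\int_0^t\big((\ff,\ww)_\rho
+\langle z,\gamma L\ww\rangle_\Gamma-b(\uu,\ww)\big)\dd\tau
\]
holds for each $\ww=\ww_n$ by \eqref{eq:ode}, and therefore for all
$\ww\in\VV$. Its integrand is a continuous function of $\tau$ with values in
$\VV^*$. Thus $\uu\in C^2([0,T];\VV^*)$ and \eqref{eq:red} holds, which
completes (a).

If $z=0$ and $\ff\in\U$, then
$\sum_n\omega_n^2M_n\le\int_0^Tb(\ff,\ff)\dd\tau<\infty$. Multiplying
\eqref{eq:Mn} by $\omega_n^2$, we find that $\sum_n\dot u_n\ww_n$ converges
uniformly in $\VV$ and that $\sum_n\omega_n^2u_n\ww_n$ converges uniformly in
$\Lr$. Since $\ddot\uu=\ff-\sum_n\omega_n^2u_n\ww_n$ and $\psi=L\uu$, this
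proves (c).

\subsection{The energy identity}

Let $\uu^J:=\sum_{n\le J}u_n\ww_n$ and $\psi^J:=L\uu^J-Nz$. Then
$\uu^J\in C^2([0,T];\VV)$ and $\psi^J\in H^1(0,T;W)$, and this pair satisfies
\eqref{eq:Pc} for $\ww\in\operatorname{span}\{\ww_1,\dots,\ww_J\}$ and
$\varphi\in W$. First test with $(\dot\uu^J,0)$. Then differentiate in time the
equation with $\ww=\mathbf 0$, and take $\varphi=\psi^J$. For almost every $t$
this gives
\begin{align*}
(\ddot\uu^J,\dot\uu^J)_\rho+c(\uu^J,\dot\uu^J)+m(\dot\uu^J,\psi^J)
&=(\ff,\dot\uu^J)_\rho,\\
k(\dot\psi^J,\psi^J)-m(\dot\uu^J,\psi^J)
&=-\langle\dot z,\gamma\psi^J\rangle_\Gamma.
\end{align*}
The coupling terms cancel in the sum, and the initial energy is zero because
$z(0)=0$. Integrating, we obtain \eqref{eq:energy} for $(\uu^J,\psi^J)$. If
$\VV$ is finite-dimensional, take $J=\dim\VV$. Otherwise let $J\to\infty$, using
the uniform convergence proved above.

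Finally, let $E_*:=\max_{[0,t]}E$. By \eqref{eq:energy}, \eqref{eq:korn} and the
trace theorem,
\[
E_*\lesssim E_*^{1/2}\int_0^t\big(\|\ff\|_\rho+\|\dot z\|_\Gamma\big)\dd\tau.
\]
Since $\|\uu(t)\|_\rho\le TE_*^{1/2}$, a second use of \eqref{eq:korn} gives
\eqref{eq:stab}. The constants in this step come from inequalities on
$\HD\times\HG$, so they do not depend on the subspaces. This proves (b). \qed

\end{document}
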